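# On the joint range of partial and average Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dependence between two responses, adjusted for a covariate, can be summarized by the partial Kendall's tau $\bar\tau$ or by the average conditional Kendall's tau $\tau^A$. We ask which values of $\tau^A$ are possible when $\bar\tau=t$, assuming only that the conditional marginals are continuous. By symmetry one may take $t\ge0$. The possible values form an interval whose upper endpoint is exactly $(2\sqrt{1+3t}-1)/3$. We do not obtain a closed form for the lower endpoint. We locate it to within $0.004$ for every $t$, and prove that it equals
$$1-\tfrac32(1-t)+\tfrac{\pi^2}{60}(1-t)^3+o\{(1-t)^3\}\qquad\text{as }t\to1 .$$
The cubic coefficient comes from the sharp constant in Nash's inequality. The partial copulas of all asymptotically extremal models have the same limit shape, a thin band whose width traces a rescaled arch of a cycloid. A by-product is a strengthening of the Durbin–Stuart inequality.

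**MSC 2020 subject classifications:** Primary 62H20; secondary 62H05, 60E15.

**Keywords and phrases:** Attainable region, conditional copula, Kendall's tau, limit shape, Nash's inequality, partial copula.

## 1. Introduction

Consider responses $Y_1,Y_2$ and a covariate $X$, and let $C_x$ be the copula of $(Y_1,Y_2)$ given $X=x$. Gijbels, Omelka and Veraverbeke (2015) study two ways of reducing the family $\{C_x\}$ to one Kendall's tau. The first computes tau for each $x$ and averages the results. The second computes tau for the partial copula $\bar C=\mathrm E\,C_X$ of Bergsma (2004). This gives
$$\tau^A=\mathrm E\,\tau(C_X)\qquad\text{and}\qquad\bar\tau=\tau(\bar C).$$
For the other association measures that they consider, the order of the two operations is immaterial. For Kendall's tau it matters: their Example A.3 has $\bar\tau=5/12$ and $\tau^A=4/9$.

Both numbers are offered as summaries of the same dependence, so one would like to know what one of them implies about the other. *Which pairs $(\bar\tau,\tau^A)$ can occur, and what do the extremal models look like?*

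Spanhel and Kurz (2016) also note that the two numbers can differ. Justus and Vieira (2026) bound $\bar\tau$ in terms of the distance of the conditional copulas from independence. There is a large literature on attainable regions for several measures of a single copula; see, among others, Schreyer, Paulin and Trutschnig (2017), Kokol Bukovšek and Stopar (2023) and Ansari and Rockel (2026). Our problem is of a different kind, because $\tau^A$ depends on how $\bar C$ is decomposed into conditional copulas.

Single-copula results do give some information, if one passes through a measure that is affine in the copula. For instance, the inequalities of Diaconis and Graham (1977) between Kendall's tau and Spearman's footrule yield
$$2\bar\tau-1\le\tau^A\le(1+\bar\tau)/2. \tag{1.1}$$
For $\bar\tau\ge0$ we replace the upper bound in (1.1) by the exact one. For the lower bound, the correct slope at $\bar\tau=1$ turns out to be $3/2$. Our main result determines the next term, which is cubic, and the limit shape of the models that attain it.

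Section 2 defines the attainable region and presents two families of models. The results are stated in Section 3 and discussed in Section 4. The theorems are proved in Appendices A–C, and two auxiliary results are given in Appendix D.

## 2. The attainable region and two families of models

### 2.1. Notation and first properties

A *model* is any distribution of $(Y_1,Y_2,X)$ with continuous conditional marginal distribution functions $F_{1x},F_{2x}$. Put $U_j=F_{jX}(Y_j)$. Then $(U_1,U_2)$ has distribution function $C_x$ given $X=x$, and $\bar C$ unconditionally. We write $M(u,v)=\min(u,v)$ and $\Pi(u,v)=uv$.

Let $d(C,C')$ be the probability that independent observations from the copulas $C$ and $C'$ are discordant. This quantity is affine in each argument, and $\tau(C)=1-2d(C,C)$. With $X'$ an independent copy of $X$, put
$$d^A=\frac{1-\tau^A}{2}=\mathrm E\,d(C_X,C_X),\qquad \bar d=\frac{1-\bar\tau}{2}=\mathrm E\,d(C_X,C_{X'}).$$

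**Proposition 1.** *For $t\in[-1,1]$, the values of $\tau^A$ in models with $\bar\tau=t$ form a compact interval $[\tau_-(t),\tau_+(t)]$ containing $t$. Moreover, $\tau_-(-t)=-\tau_+(t)$.*

*Proof.* The copulas form a compact metric space under the uniform distance, and $\tau$ is continuous on it. Every Borel probability measure on this space is the law of $C_X$ in some model. Hence the set of pairs $(\bar\tau,\tau^A)$ is compact. Replacing $C_x$ by $sC_x+(1-s)\bar C$, with $s\in[0,1]$, preserves $\bar\tau$ and multiplies $\tau^A-\bar\tau$ by $s^2$. Replacing $Y_2$ by $-Y_2$ changes the signs of both measures. ∎

It is therefore enough to study $\tau_+$ and $\tau_-$ on $[0,1]$.

### 2.2. Random cyclic shifts

Fix $r\in[0,1]$. Let $X=0$ with probability $r$, and otherwise let $X$ be uniform on $[0,1)$. Put $U_2=U_1+X \pmod 1$. Then $\tau(C_x)=(1-2x)^2$ and $\bar C=rM+(1-r)\Pi$, so that
$$\bar\tau=\frac{2r+r^2}{3},\qquad\tau^A=\frac{1+2r}{3}. \tag{2.1}$$
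Cyclic shifts are familiar as extremal cases of the inequality of Daniels (1950).

### 2.3. Random block reversals

Let $Z$ have a continuous distribution function $\Gamma$, and let $X$ be uniform on $[0,1)$. Given $X=x$, cut $[0,1]$ into the blocks $[\Gamma(x+j),\Gamma(x+j+1)]$, $j\in\mathbb Z$. Let $U_2$ be the reflection of $U_1$ in the midpoint of its block.

Copulas of this form are extremal for Kendall's tau against Spearman's rho (Durbin and Stuart, 1951; Schreyer, Paulin and Trutschnig, 2017). The additional feature here is that the cuts for different values of $x$ interlace.

**Proposition 2.** *In this model, with $Z'$ an independent copy of $Z$,*
$$d^A=\mathrm E(1-|Z-Z'|)_+,\qquad\bar d=\mathrm E(1-|Z-Z'|)_+^2 .$$

*Proof.* Take a block $I=[a,b]$ of $C_x$ and a block $I'=[a',b']$ of $C_{x'}$. By interlacing we may assume $a\le a'$ and $b\le b'$. Observations $(u,v)$ and $(u',v')$ from these blocks satisfy $u+v\le u'+v'$. They are thus discordant exactly when $u'<u$ or $v'<v$. These events are disjoint, and each contributes $|I\cap I'|^2/2$.

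Hence $d(C_x,C_{x'})=\sum_{I,I'}|I\cap I'|^2$. This is the probability that neither $x+\mathbb Z$ nor $x'+\mathbb Z$ separates $Z$ from $Z'$. Given $Z$ and $Z'$, a uniformly shifted lattice fails to separate them with probability $(1-|Z-Z'|)_+$. ∎

## 3. Theoretical results

### 3.1. The upper boundary

**Theorem 1.** *For $t\in[0,1]$,*
$$\tau_+(t)=\frac{2\sqrt{1+3t}-1}{3}.$$
*This value is attained by the model of Section 2.2 with $r=\sqrt{1+3t}-1$.*

### 3.2. The lower boundary

Define
$$\Lambda(t)=\frac{3t-1}{2}+\max_{0\le s\le1}\frac{s^2(3-3t-2s)}{3(3-2s+s^2)} .$$

**Theorem 2.** *For $t\in[0,1]$,*
$$\Lambda(t)\le\tau_-(t)<\Lambda(t)+0.004 .$$

Table 1 gives some values. Its third column corresponds to Example A.3 of Gijbels, Omelka and Veraverbeke (2015).

TABLE 1. *Bounds on $\tau^A$ given $\bar\tau=t$, rounded to three decimals*

| $t$ | $0$ | $1/4$ | $5/12$ | $1/2$ | $3/4$ |
|---|---|---|---|---|---|
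| $\Lambda(t)$ | −0.333 | −0.057 | 0.156 | 0.269 | 0.627 |
| $\tau_+(t)$ | 0.333 | 0.549 | 0.667 | 0.721 | 0.869 |

### 3.3. The lower boundary under strong dependence

Define $c:[0,1]\to[0,1]$ by
$$c\Big(\frac{\theta-\sin\theta}{2\pi}\Big)=\frac{1-\cos\theta}{2},\qquad0\le\theta\le2\pi .$$
Its graph is an arch of a cycloid, rescaled to unit width and height.

**Theorem 3.** *As $t\uparrow1$,*
$$\tau_-(t)=1-\frac32(1-t)+\frac{\pi^2}{60}(1-t)^3+o\{(1-t)^3\}.$$
*Further, consider any sequence of models with $\bar\tau<1$, $\bar\tau\to1$ and $\tau^A=\tau_-(\bar\tau)+o\{(1-\bar\tau)^3\}$. Then*
$$\Big(U_1,\frac{U_2-U_1}{1-\bar\tau}\Big)\ \xrightarrow{\ d\ }\ \big(U,\,c(U)S\big), \tag{3.1}$$
*where $U$ and $S$ are independent and uniform on $[0,1]$ and $[-1,1]$, respectively.*

Thus near-extremality of two numbers determines the rescaled partial copula, although no structure is imposed on the conditional copulas.

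### 3.4. Some consequences

**Corollary 1.** *Every model satisfies*
$$\tfrac12(1-\bar\tau)\le1-\tau^A\le\tfrac32(1-\bar\tau),$$
*and both constants are best possible. If $\bar\tau>8/27\approx0.2963$, then $\tau^A>0$. On the other hand, there is a model with $\bar\tau>0.292$ and $\tau^A<0$.*

*Proof.* The first inequality is contained in (1.1), and the second follows from (A.4) below. Theorems 1 and 3 show that the constants are sharp. Taking $s=3/4$ gives $\Lambda(t)\ge(27t-8)/22$. For the last statement use (B.2) with $a=7/8$. ∎

The factor $3/2$ also says something about a single copula.

**Corollary 2.** *Let $(V_1,V_2)$ be distributed according to any copula $C$. Put $D=V_2-V_1$, and let $D'$ be an independent copy of $D$. Then*
$$1-\tau(C)\le3\,\mathrm E|D-D'| . \tag{3.2}$$
*Equality holds for the reversal of $n$ blocks of length $1/n$, for every $n$.*

*Proof.* Let $X$ be uniform on $[0,1)$. Let $C_X$ be the ordinal sum with a copy of $C$ on each interval $[(X+j)/N,(X+j+1)/N]$, $0\le j\le N-2$. Then $d^A=(N-1)d(C,C)/N^2$.

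We have $|U_2-U_1|\le1/N$. Given $U_1=u\in[1/N,1-1/N]$, the variable $N(U_2-U_1)$ is distributed as $D$. Two observations are discordant when $U_1'-U_1$ lies between $0$ and $(U_2-U_1)-(U_2'-U_1')$. Hence $\bar d=\mathrm E|D-D'|/N+O(N^{-2})$. Now let $N\to\infty$ in $2d^A\le3\bar d$.

For $n$ equal reversed blocks, $D$ is uniform on $[-1/n,1/n]$ and both sides of (3.2) equal $2/n$. ∎

Recall that $\mathrm E|D-D'|\le2(\operatorname{var}D/3)^{1/2}$ (Glasser, 1962) and that $\operatorname{var}D=(1-\rho)/6$, where $\rho$ is Spearman's rho. So (3.2) implies the inequality $\rho\le1-(1-\tau)^2/2$ of Durbin and Stuart (1951).

## 4. Conclusion and Discussion

Under positive dependence, different mechanisms govern the two sides of the region. The largest average tau comes from mixing cyclic shifts with comonotonicity. The smallest is approached by interlacing block reversals. The bounds of Theorem 1 and Corollary 1 cannot be improved by requiring smooth densities, since the conditional copulas can be replaced by Bernstein approximations.

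The exact value of $\tau_-(t)$ for $0<t<1$ remains open. Our proofs show that the models of Section 2.3 are optimal to within $0.004$ for all such $t$, and to third order as $t\to1$. We do not know whether they are exactly optimal. If they are, Proposition 2 reduces the remaining problem to an optimization over the distribution of one real variable.

## Appendix A: A basic identity and the upper boundary

Unmarked double integrals are over $[0,1]^2$. We use the following known facts.

- For every copula, $d(C,C)=2\iint\partial_1C\,\partial_2C$ (Nelsen, 2006, Section 5.1).
- Shuffles of $M$ are uniformly dense in the set of copulas (Nelsen, 2006, Theorem 3.2.2).
- If $(V_1,V_2)\sim C$, then
$$\mathrm E|V_1-V_2|\le d(C,C)\le2\,\mathrm E|V_1-V_2| . \tag{A.1}$$
This is the copula form of the Diaconis–Graham inequalities; see Kokol Bukovšek and Stopar (2023).

Put
$$P(u,v)=\Pr(U_2\le v\mid U_1=u,X),\qquad Q(u,v)=\Pr(U_1\le u\mid U_2=v,X).$$
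These are versions of $\partial_1C_X$ and $\partial_2C_X$. Their means $p$ and $q$ are versions of $\partial_1\bar C$ and $\partial_2\bar C$. With primes denoting independent copies,
$$d^A-\bar d=\mathrm E\iint(P-P')(Q-Q'). \tag{A.2}$$

**Lemma A.1.** *We have $|d^A-\bar d|\le\iint q(1-q)$ and $|d^A-\bar d|\le\iint p(1-p)$.*

*Proof.* Fix $u$. As a function of $v$, $P-P'$ is a difference of two distribution functions, so its range lies in an interval of length one. Also $\int(Q-Q')\,dv=u-u=0$. Subtracting the midpoint of that interval from $P-P'$ gives
$$\Big|\int(P-P')(Q-Q')\,dv\Big|\le\frac12\int|Q-Q'|\,dv\le\frac12\int\{Q(1-Q')+Q'(1-Q)\}\,dv .$$
Take expectations and integrate over $u$. The second bound follows by symmetry. ∎

Introduce the nonnegative quantities
$$\sigma_1=\iint q(1-q)-(d^A-\bar d),\qquad\sigma_2=\iint p(1-p)-(d^A-\bar d),\qquad\mathcal E=\iint(p+q-1)^2 .$$
Since $\iint p=\iint q=1/2$ and $\bar d=2\iint pq$, expanding the squares gives
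$$\iint\{p(1-p)+q(1-q)\}=\bar d-\mathcal E,\qquad\iint(p-q)^2=1-2\bar d+\mathcal E . \tag{A.3}$$
The first of these yields the basic identity
$$\Delta:=\tau^A-\frac{3\bar\tau-1}{2}=3\bar d-2d^A=\mathcal E+\sigma_1+\sigma_2 . \tag{A.4}$$

### Proof of Theorem 1

Let $\phi=1-3\,\mathrm E|U_1-U_2|=6\int_0^1\bar C(u,u)\,du-2$ be the footrule of $\bar C$. We have
$$\iint(q-u)(\mathbb I\{v\le u\}-u)=\frac\phi6,\qquad\iint(\mathbb I\{v\le u\}-u)^2=\frac16 .$$
By the Cauchy–Schwarz inequality, $\iint(q-u)^2\ge\phi^2/6$. This is the inequality between the footrule and Chatterjee's coefficient due to Rockel (2025). Since $\iint q(1-q)=\frac16-\iint(q-u)^2$, Lemma A.1 gives
$$\tau^A-\bar\tau\le(1-\phi^2)/3 .$$

The claimed upper bound is at least $1/3$, so we may assume $r:=(3\tau^A-1)/2\ge0$. Averaging the first inequality of (A.1) over $X$ gives $\phi\ge r$. Therefore
$$\bar\tau\ge\frac{1+2r}{3}-\frac{1-r^2}{3}=\frac{2r+r^2}{3},$$
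that is, $r\le\sqrt{1+3\bar\tau}-1$. Equality is attained by (2.1). ∎

## Appendix B: Enclosing the lower boundary

This appendix contains the proof of Theorem 2.

### The lower bound

Fix $k\ge3$. Put $w=u+v-1$, $r=1-|u-v|$, and
$$A=(k-2)\,w\,r^{k-3},\qquad B=\operatorname{sgn}(v-u)\,(1-r^{k-2}).$$
Both functions are Lipschitz on the unit square, because $|w|\le r$. The vector field $(A+B,A-B)$ has zero divergence, and $\bar C-M$ vanishes on the boundary. The field therefore has the same integral against $\nabla\bar C$ as against $\nabla M$, which gives
$$\iint\{(p+q-1)A+(p-q)B\}=\iint|B| .$$

Under Lebesgue measure, $r$ has density $2r$, and $w$ given $r$ is uniform on $[-r,r]$. Hence
$$\iint|B|=1-\frac2k,\qquad\iint B^2=1-\frac4k+\frac1{k-1},\qquad\iint A^2=\frac{(k-2)^2}{3(k-1)} .$$
With $\kappa=k(k-2)/3$ we get $\iint(A^2/\kappa+B^2)=1-2/k$. The Cauchy–Schwarz inequality now yields
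$$\kappa\,\mathcal E+\iint(p-q)^2\ge1-\frac2k .$$
By (A.3), this says $(\kappa+1)\mathcal E\ge2\bar d-2/k$. Put $s=3/k$ and use (A.4) to obtain
$$\Delta\ge\lambda_s(\bar d):=\frac{2s^2(\bar d-s/3)}{3-2s+s^2},\qquad0\le s\le1 . \tag{B.1}$$
This is the inequality $\tau^A\ge\Lambda(\bar\tau)$.

### Models close to the lower bound

The case $t=1$ is trivial. For each $\bar d\in(0,1/2]$ we need a model and an $s$ with $\Delta-\lambda_s(\bar d)<0.004$. We use Proposition 2.

Let $R_1,R_2$ be independent and uniform on $[0,1]$, and let $T$ have density $(1-|x|)_+$. For $|x|\le1$,
$$\mathrm E(1-|T+x|)_+=\tfrac23-x^2+\tfrac12|x|^3,\qquad\mathrm E(1-|T+x|)_+^2=\tfrac12-x^2+\tfrac23|x|^3-\tfrac1{12}x^4 .$$
The first expression is also the density at $x$ of the sum of two independent copies of $T$.

*The range $0<\bar d\le71/180$.* Take $Z=(R_1+R_2)/a$ with $0<a\le1$. Then
$$d^A=\frac{2a}3-\frac{a^3}6+\frac{a^4}{20},\qquad\bar d=\frac{4a}9-\frac{a^3}{15}+\frac{a^4}{60}, \tag{B.2}$$
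and $\bar d$ covers the stated range. With $s=5a/6$ and $y=1-a$,
$$\Delta-\lambda_s(\bar d)=\frac{a^3N}{60(108-60a+25a^2)},\qquad N=15+19y+205y^2+125y^3 .$$
The denominator is at least $60\cdot73$. The series of $(1-y)^{-3}$ gives
$$17a^{-3}-N\ge32y+255y^4-103y^2\ge0,$$
because $16y+16y+255y^4\ge120y^2$ by the arithmetic–geometric mean inequality. So $\Delta-\lambda_s(\bar d)\le17/4380<0.004$.

*The range $71/180\le\bar d\le1/2$.* Take $Z=R_1+bR_2$ with $0\le b\le1$. Since $\mathrm ET^2=\frac16$, $\mathrm E|T|^3=\frac1{10}$ and $\mathrm ET^4=\frac1{15}$,
$$\bar d=\frac12-e,\qquad\Delta=\frac16-e+\frac{b^3(3-b)}{90},\qquad e=\frac{b^2(30-12b+b^2)}{180}.$$
Here $e$ increases from $0$ to $19/180$. With $s=1-3e/2$,
$$\Delta-\lambda_s(\bar d)=\frac{b^3(3-b)}{90}-\frac{27e^2}{16+18e^2}\le\frac{b^3(3-b)}{90}-1.66\,e^2 .$$
Put $y=1-b$. Then $e^2=b^4(19+10y+y^2)^2/180^2\ge b^3(1-y^2)/90$. Consequently
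$$\Delta-\lambda_s(\bar d)\le\frac{b^3(0.34+y+1.66y^2)}{90}\le\frac{0.34}{90}<0.004,$$
where we used $b^3(1+3y+6y^2)\le1$. ∎

## Appendix C: The cubic term and the limit shape

This appendix contains the proof of Theorem 3. In terms of $\bar d$, the asserted expansion says that the smallest $\Delta$ is $\{2\pi^2/15+o(1)\}\,\bar d^{\,3}$.

### Construction

Let $\Theta$ have density $g(\theta)=(1-\cos\theta)/(2\pi)$ on $[0,2\pi]$. The density of $\Theta-\Theta'$ at $x$ is
$$\|g\|_2^2-\tfrac12\|g(\cdot+x)-g\|_2^2=\frac3{4\pi}-\frac{x^2}{8\pi}+o(x^2).$$
Apply Proposition 2 with $Z=\Theta/a$ and let $a\to0$. The function $3(1-|x|)_+^2-2(1-|x|)_+$ has integral $0$ and second moment $-2/15$. Hence
$$\bar d\sim\frac a{2\pi},\qquad\Delta\sim\frac{a^3}{60\pi}\sim\frac{2\pi^2}{15}\,\bar d^{\,3}.$$
As $\bar d$ is continuous in $a$, all its small values are covered. Theorem 3 therefore follows from the next result.

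**Proposition C.1.** *Suppose that along a sequence of models $0<\varepsilon:=\bar d\to0$ and $\Delta/\varepsilon^3\to K<\infty$. Then $K\ge2\pi^2/15$. If equality holds, then so does (3.1).*

### Proof of Proposition C.1

We follow the usual compactness and lower semicontinuity scheme of Γ-convergence (Braides, 2002). In (A.4), the term $\mathcal E$ supplies the limiting energy. The smallness of $\sigma_1$ forces the conditional copulas to look locally like block reversals.

Replace $C_X$ by a nearest element of a finite net of shuffles. As the mesh tends to zero, $\bar C$, $\bar d$ and $d^A$ converge. Choosing the mesh small enough for each model, we may assume that every $C_x$ is a shuffle. We may also pass to subsequences, since the claimed limit is unique.

Extend all copulas to $\mathbb R^2$ by setting them equal to $M$ outside the unit square, and extend $p$ and $q$ accordingly.

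#### Compactness

For $z\in[0,1]$ and $y\in\mathbb R$, put
$$h_n(z,y)=\varepsilon^{-1}(M-\bar C)(z,z+\varepsilon y),$$
where $n$ indexes the sequence. This function is nonnegative and 1-Lipschitz in $y$, and it vanishes at $z=0$ and $z=1$. By (A.4),
$$\int_0^1\!\!\int_{\mathbb R}(\partial_zh_n)^2\,dy\,dz=\mathcal E/\varepsilon^3\le K+o(1).$$
Averaging over $[y,y+\eta]$ shows that, for large $n$ and every $\eta>0$,
$$|h_n(z,y)-h_n(z',y)|\le2\eta+\{(K+1)|z-z'|/\eta\}^{1/2}.$$
So a subsequence converges locally uniformly to a continuous function $h$, and
$$\int_0^1\!\!\int_{\mathbb R}(\partial_zh)^2\,dy\,dz\le K . \tag{C.1}$$
Since $h_n(z,y)^2\le\int_0^1(\partial_zh_n)^2dz$, Fatou's lemma gives $\int h(z,y)^2dy\le K$ for every $z$. Being Lipschitz in $y$, $h(z,y)$ tends to $0$ as $|y|\to\infty$.

#### Local structure

Fix $z\in(0,1)$ and define the random functions
$$G_n(a,b)=\varepsilon^{-1}\{C_X(z+\varepsilon a,z+\varepsilon b)-z\}.$$
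They are 2-increasing, and they are nondecreasing and 1-Lipschitz in each variable. Further, $(M-G_n)(a,b)$ is nonnegative with mean $h_n(z+\varepsilon a,b-a)$. The sequence is thus tight for locally uniform convergence. Let $G$ be a limit in distribution along a further subsequence, and let $\mu$ be the measure given by its rectangle increments.

The variables $G_n(a,b)-G_n(0,0)$ are bounded, so their means converge. Hence $h(z,b-a)-\mathrm E(M-G)(a,b)$ is constant. This constant is nonnegative by Fatou's lemma. It is nonpositive because $M-G\ge0$ and $h(z,\cdot)$ vanishes at infinity. Thus
$$\mathrm E\,G(a,b)=M(a,b)-h(z,b-a). \tag{C.2}$$

By (C.2) and monotonicity, $a-G(a,b)\to0$ almost surely as $a\to-\infty$ or $b\to\infty$. The symmetric statement holds for $b-G(a,b)$. It follows that
$$\mu\{(-\infty,a]\times(b,\infty)\}=a-G(a,b),\qquad\mu\{(a,\infty)\times(-\infty,b]\}=b-G(a,b). \tag{C.3}$$
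In particular, $\mu$ has Lebesgue marginals.

By (C.2), the mean measure $\mathrm E\mu$ is invariant under translation along the diagonal. In the coordinates $a$ and $y=b-a$ it therefore equals $da\otimes\nu_z(dy)$, for a probability measure $\nu_z$. If $F_z$ denotes the distribution function of $\nu_z$, then (C.3) gives
$$h(z,y)-\min(0,y)=\int_y^\infty\{1-F_z(y')\}\,dy'. \tag{C.4}$$

Let $\mathcal T$ be the open set of triples defined in Appendix D, and let $\mu_n$ be the measure generated by $G_n$. For fixed $N$, Lemma D.1 gives
$$\mathrm E\,\mu_n^{\otimes3}\{\mathcal T\cap(-N,N)^6\}\le\varepsilon^{-3}\cdot4(2N\varepsilon)^2\sqrt\Delta=O(\varepsilon^{1/2}).$$
The mass of an open set is lower semicontinuous, so $\mu^{\otimes3}(\mathcal T)=0$ almost surely. By Lemma D.2, $\mu$ consists of a part on the diagonal and of uniform measures on antidiagonals of squares $I\times I$.

Now $\nu_z$ is the image, under $(a,b)\mapsto b-a$, of $\mathrm E\mu$ restricted to the strip $0\le a+b<2$. Each antidiagonal lies wholly inside or wholly outside this strip, and its image is uniform on a symmetric interval. Consequently $\nu_z$ is the law of $R_zS$, where $R_z\ge0$ is independent of $S$. By (C.4),
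$$\ell(z):=4h(z,0)=\mathrm ER_z .$$

#### The scale $R_z$ is not random

Write $p_n(z,y)$ and $q_n(z,y)$ for the values of $p$ and $q$ at $(z,z+\varepsilon y)$. We have $q_n=\partial_y\{\min(0,y)-h_n\}$. By (C.4), the integrals of $q_n$ over bounded $y$-intervals converge to those of $1-F_z$.

The squared $L^2$ norm of $p_n+q_n-1$ is $\mathcal E/\varepsilon\to0$. Along a subsequence, $p_n+q_n-1\to0$ almost everywhere, and also in $L^2(dy)$ for almost every $z$. For such $z$, the integrals of $p_n$ over bounded intervals converge to those of $F_z$. Since $p_n$ is monotone in $y$, we conclude that $p_n\to F_z$ and $q_n\to1-F_z$ almost everywhere.

As $2\int_0^1\!\int p_nq_n\,dy\,dz=\bar d/\varepsilon=1$, Fatou's lemma gives
$$\int_0^1\mathrm E|R_zS-R_z'S'|\,dz=2\int_0^1\!\!\int_{\mathbb R} F_z(1-F_z)\,dy\,dz\le1 . \tag{C.5}$$
For constants $r\ge r'\ge0$ with $r>0$, direct integration gives
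$$\mathrm E|rS-r'S'|=\frac{r+r'}3+\frac{(r-r')^2}{6r}.$$
So the left side of (C.5) is at least $\frac23\int\ell$, with equality only if $R_z$ is degenerate for almost every $z$.

On the other hand, (A.1) gives
$$d^A\le2\,\mathrm E|U_1-U_2|=4\varepsilon\int_0^1h_n(z,0)\,dz .$$
Since $d^A/\varepsilon\to3/2$, we obtain $\int\ell\ge3/2$. Equality must therefore hold throughout. Thus $\nu_z$ is uniform on $[-\ell(z),\ell(z)]$ for almost every $z$, and
$$\int_0^1\ell=\frac32,\qquad h(z,y)=\frac{(\ell(z)-|y|)_+^2}{4\ell(z)} . \tag{C.6}$$
By continuity the last formula holds for all $z$, with value $0$ where $\ell(z)=0$.

#### The variational problem

The function $\ell$ is continuous and vanishes at $0$ and $1$. For almost every $y$, $h(\cdot,y)$ is absolutely continuous. Inverting (C.6) for a small such $y$ shows that $\ell$ is locally absolutely continuous on $\{\ell>0\}$. On that set, $\partial_zh=\frac14(1-y^2/\ell^2)_+\,\ell'$.

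Put $\psi=\sqrt\ell\,|\ell'|$ on $\{\ell>0\}$, and $\psi=0$ elsewhere. Integration over $y$ in (C.1) gives $\int\psi^2\le15K$.

The rest of the argument is equivalent, after a change of variable, to the sharp one-dimensional Nash inequality (Sz.-Nagy, 1941; Carlen and Loss, 1993). We give it directly. Let $m=\max\ell$, so that $m>3/2$. As $\ell$ goes from $0$ to $m$ and back,
$$\frac{\pi m^2}4=2\int_0^m\sqrt{x(m-x)}\,dx\le\int_0^1\psi\sqrt{m-\ell}\le\{15K(m-\tfrac32)\}^{1/2}.$$
Because
$$m^4-32(m-\tfrac32)=(m-2)^2(m^2+4m+12)\ge0,$$
it follows that $K\ge2\pi^2/15$.

Suppose that equality holds. Then $m=2$, and equality in the Cauchy–Schwarz step gives $\psi^2=4\pi^2(2-\ell)$ almost everywhere. A passage of $\ell$ between $0$ and $2$ thus requires an interval of length at least
$$\frac1{2\pi}\int_0^2\sqrt{\frac x{2-x}}\,dx=\frac12 ,$$
and a longer one unless the passage is monotone. Hence $\ell$ increases on $[0,\frac12]$ and decreases on $[\frac12,1]$, with $|\ell'|=2\pi\sqrt{(2-\ell)/\ell}$. Substituting $\ell=1-\cos\theta$ gives $\ell=2c$.

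Finally, $p_n(z,\cdot)$ is the conditional distribution function of $(U_2-U_1)/\varepsilon$ given $U_1=z$, and it converges to $F_z$. Since $1-\bar\tau=2\varepsilon$, this proves (3.1). ∎

## Appendix D: Auxiliary results

Let $\mathcal T$ be the set of triples of points $(u_i,v_i)$, $i=1,2,3$, such that
$$u_1<u_2<u_3,\qquad v_3<v_1,\qquad v_2\notin[v_3,v_1].$$
These are the occurrences of the permutation patterns 231 and 312.

**Lemma D.1.** *Suppose that every $C_x$ is a shuffle, with associated measure $\mu_x$. Then for every interval $J\subset[0,1]$,*
$$\mathrm E\,\mu_X^{\otimes3}(\mathcal T\cap J^6)\le4|J|^2\sqrt\Delta .$$

*Proof.* Here $U_2=f_X(U_1)$ for a measure-preserving bijection $f_X$. Hence $P=\mathbb I\{f_X(u)\le v\}$ and $Q=\mathbb I\{f_X^{-1}(v)\le u\}$.

Fix $u$, and let $\alpha$ be the randomized probability integral transform of $f_X(u)$. It is uniform on $(0,1)$, it does not depend on $v$, and $P=\mathbb I\{\alpha\le p\}$ almost surely. The variable $\beta=\alpha-p+P$ is uniform as well. Checking the cases $P=P'$, $P>P'$ and $P<P'$ shows that almost surely
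$$1-2(P-P')-\operatorname{sgn}(\alpha-\alpha')=2\,\mathbb I\{\beta<\beta'\}.$$

Multiply this identity by $Q(1-Q')$, take expectations and integrate. By symmetry between the two copies and (A.2), the first two terms give $\sigma_1$. The third gives zero, because $\int(Q-Q')\,dv=0$. Therefore
$$\sigma_1=2\iint\Pr(Q=1,\ Q'=0,\ \beta<\beta'). \tag{D.1}$$

The events $\{Q=1\}$ and $\{\beta>1-q\}$ both have probability $q$. We may thus define
$$\gamma=\Pr(Q=1,\beta\le1-q)=\Pr(Q=0,\beta>1-q).$$
By (D.1), $\iint\gamma^2\le\sigma_1/2$. Now put
$$Q^\circ=\mathbb I\{\beta>p\}=\mathbb I\{\alpha+P>2p\},\qquad\chi=\Pr(Q\ne Q^\circ).$$
Then $\chi\le2\gamma+|p+q-1|$, so that $\iint\chi^2\le4\sigma_1+2\mathcal E\le4\Delta$.

Consider a triple in $\mathcal T$ on the graph of $f_X$. It satisfies $Q(u_2,v_3)=0$ and $Q(u_2,v_1)=1$. It also satisfies $P(u_2,v_3)=P(u_2,v_1)$, and hence $Q^\circ(u_2,v_3)\ge Q^\circ(u_2,v_1)$. So $Q\ne Q^\circ$ at one of these two points.

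Under $\mu_X^{\otimes3}$, the vector $(v_1,u_2,v_3)$ is uniform on the unit cube. The required expectation is therefore at most $2|J|\iint_{J^2}\chi\le4|J|^2\sqrt\Delta$. ∎

The last lemma is a continuous version of the well-known fact that permutations avoiding 231 and 312 are layered.

**Lemma D.2.** *Let $\mu$ be a measure on $\mathbb R^2$ with Lebesgue marginals that satisfies (C.3) for a real-valued function $G$. Suppose that $\mu^{\otimes3}(\mathcal T)=0$. Then $\mu$ is the sum of a measure on the diagonal and of uniform measures on the antidiagonals of countably many bounded squares $I\times I$.*

*Proof.* Put $\hat G(a,b)=a+b-G(a,b)$. To a point $A=(a,b)$ attach the interval $I(A)=[G(A),\hat G(A)]$. Then $A$ lies on the antidiagonal of $I(A)\times I(A)$. By (C.3), the points discordant with $A$ have total mass $|I(A)|$.

Since $\mathcal T$ is open, it contains no triple of support points. Let $A=(a,b)$ and $B=(a',b')$ be support points with $a<a'$ and $b>b'$. Any point in one of the half-strips
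$$(-\infty,a)\times(b',b),\qquad(a,a')\times(-\infty,b'),\qquad(a,a')\times(b,\infty),\qquad(a',\infty)\times(b',b)$$
forms an element of $\mathcal T$ together with $A$ and $B$. So all four half-strips are null sets. By (C.3), the first two give $G(A)=G(a,b')=G(B)$, and the last two give $\hat G(A)=\hat G(a',b)=\hat G(B)$. Hence $I(A)=I(B)$.

If $I=I(A)$ has positive length, the support points with interval $I$ therefore have mass at least $|I|$. They lie on the antidiagonal of $I\times I$ and exhaust the mass of $I\times\mathbb R$. Because the marginals are Lebesgue, $\mu$ is uniform on this antidiagonal. Distinct intervals of this kind have disjoint interiors, so there are countably many. The remaining support points have $|I(A)|=0$ and lie on the diagonal. ∎
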